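# A Short Convergence Proof for BIGQUIC

Claude

*Autonomous unpublished manuscript*

## Abstract

BIGQUIC estimates a sparse inverse covariance matrix by Newton steps that use an approximate Hessian and move only a subset of the entries. Its main guarantee, due to Hsieh, Sustik, Dhillon, Ravikumar and Poldrack, is convergence to the optimum whenever the approximate Hessians are uniformly bounded and uniformly positive definite. We give a short, self-contained proof under the same hypotheses. One explicit subgradient shows both that the steps tend to zero and that their length bounds the distance to the optimum. The same subgradient gives the super-linear and quadratic rates, without the strict complementarity assumed originally. The two rate theorems are false as printed, as we show with $2\times2$ examples, and we prove corrected versions.

## 1 Introduction

Let $S\succeq0$ be the sample covariance matrix of observations from a $p$-variate Gaussian distribution, and let $\lambda>0$. A sparse estimate of the inverse covariance is obtained by solving

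$$\min_{X\succ0} f(X)=g(X)+h(X),\qquad g(X)=-\log\det X+\operatorname{tr}(SX),\quad h(X)=\lambda\sum_{i,j}|X_{ij}|. \tag{1}$$

The QUIC algorithm [7] solves (1) by proximal Newton steps restricted to a *free set* of entries. BIGQUIC [8] extends it to a million variables, in part by computing the Hessian only approximately. Theorem 1 of [8] justifies this by showing that the iterates still converge to the optimum. Theorems 2 and 3 of [8] concern the rate.

The proof of that first theorem passes through four lemmas and borrows several arguments from [7]. It also extracts subsequences along which the iterates, the index sets and the approximate Hessians converge. The rates come from a separate reduction to the theory of inexact Newton methods [3]. Can all of this be replaced by a direct estimate on one iteration?

In this paper we show that it can. The rule that fixes an entry and the optimality condition for a free entry are two halves of a single subgradient inclusion. Testing this inclusion against the current iterate gives descent. Testing it against the optimum gives convergence, and a Taylor expansion of the same inequality gives the rate. We use only Taylor's formula and elementary properties of subgradients.

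Section 2 recalls the iteration and the obstacles to its analysis, and Section 3 constructs the subgradient. Section 4 states the theorems and relates them to earlier work. Section 5 gives the counterexamples. The theorems are proved in the Appendix.

## 2 Difficulties in analyzing BIGQUIC

We work in the space of symmetric $p\times p$ matrices, with $\langle A,B\rangle=\operatorname{tr}(AB)$ and the Frobenius norm. Operators on this space carry the operator norm, and $f=+\infty$ outside the positive definite cone. Recall that $\nabla g(X)=S-X^{-1}$ and $\nabla^2g(X)=X^{-1}\otimes X^{-1}$.

Starting from any $X_0\succ0$, iteration $t$ declares the entry $(i,j)$ *fixed* if

$$(X_t)_{ij}=0\quad\text{and}\quad|\nabla_{ij}g(X_t)|\le\lambda, \tag{2}$$

and *free* otherwise. Let $P_t$ be the orthogonal projection that sets the fixed entries to zero. The search direction is

$$D_t=\arg\min_{D=P_tD}\Big\{\langle\nabla g(X_t),D\rangle+\tfrac12\langle D,H_tD\rangle+h(X_t+D)\Big\}, \tag{3}$$

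where the self-adjoint operator $H_t$ represents the quadratic form of the approximate Hessian. As in the analysis of [8], the gradient is exact and (3) is solved exactly.

The next iterate is $X_{t+1}=X_t+\alpha_tD_t$, where $\alpha_t$ is the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ such that

$$f(X_t+\alpha D_t)\le f(X_t)+\sigma\alpha\delta_t,\qquad \delta_t=\langle\nabla g(X_t),D_t\rangle+h(X_t+D_t)-h(X_t). \tag{4}$$

The parameters satisfy $0<\beta<1$ and $0<\sigma<1/2$, as in [7].

**Difficulty in Handling the Fixed Set.** Problem (3) certifies nothing about the fixed entries. The proof in [8] therefore splits each iteration into an idle update of the fixed set and an update of the free set. It then joins the two by a Gauss–Seidel argument.

**Difficulty in Passing to the Limit.** A standard line search argument shows that $D_t\to0$, and a zero direction characterizes the optimum. These facts do not immediately give convergence, because $H_t$ varies and $P_t$ depends discontinuously on $X_t$. This is why subsequences appear in [8].

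## 3 Our proposed approach

We avoid both difficulties by looking at the trial point $Y_t=X_t+D_t$, whether or not the line search accepts it.

### 3.1 A subgradient at the trial point

A symmetric matrix $U$ belongs to the subdifferential $\partial h(Y)$ exactly when

$$|U_{ij}|\le\lambda\ \text{ for all } i,j,\qquad U_{ij}=\lambda\operatorname{sign}(Y_{ij})\ \text{ whenever } Y_{ij}\ne0. \tag{5}$$

**Lemma 1.** *The matrix $U_t=-\nabla g(X_t)-P_tH_tD_t$ belongs to $\partial h(Y_t)$.*

*Proof.* On a free entry, (5) is the optimality condition of (3). On a fixed entry, (2) gives $(Y_t)_{ij}=0$ and $|(U_t)_{ij}|=|\nabla_{ij}g(X_t)|\le\lambda$. □

### 3.2 Curvature near the level set

Let $X\succ0$ have eigenvalues $x_1,\dots,x_p$. Since $\operatorname{tr}(SX)\ge0$ and $h(X)\ge\lambda\operatorname{tr}X$, we have $f(X)\ge\sum_i(\lambda x_i-\log x_i)$. Each summand is bounded below and tends to $+\infty$ as $x_i\to0$ or $x_i\to\infty$. Hence the level set $\{f\le f(X_0)\}$ is compact and lies in $\{2rI\preceq X\preceq RI\}$ for some $r,R>0$.

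In particular, $f$ has a minimizer $X^*$, which is unique by strict convexity. Its optimality condition is $U^*:=-\nabla g(X^*)\in\partial h(X^*)$.

The compact convex set $K=\{rI\preceq X\preceq(R+r)I\}$ contains every point within distance $r$ of the level set. On $K$ the Hessian is Lipschitz, and

$$\mu I\preceq\nabla^2g\preceq LI,\qquad \mu=(R+r)^{-2},\quad L=r^{-2}. \tag{6}$$

## 4 Convergence Analysis

In this section we state the global convergence theorem and then the rates. The closest short proof we know is that of Lee, Sun and Saunders [10], who assume a Lipschitz gradient and have no free set. They show that $D_t\to0$ and then appeal to the fact that the direction vanishes only at an optimum, leaving the passage to the limit implicit. Our line search estimate is the standard one found there and in Tseng and Yun [11]. Changing blocks of variables are covered by the cluster point analysis of [11], and by the Kurdyka–Łojasiewicz framework of Lauga [9].

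Lemma 1 can be read as the optimality condition of an unrestricted step with Hessian $P_tH_tP_t+(I-P_t)$. Such partly diagonal scalings go back to Bertsekas [2]. As we recall it, the analysis of QUIC & DIRTY [6] also absorbs the selection into a modified Hessian, and then invokes [11]. Bounding a subgradient by the step length is the relative error condition of Attouch, Bolte and Svaiter [1]. Our contribution is to combine these ideas so that one inequality, (12) below, replaces the optimality lemmas, the subsequences and the appeal to a general convergence theorem.

The main result is Theorem 1 of [8], with its hypotheses unchanged.

**Theorem 1.** *Suppose that there are constants $\eta,\bar\eta>0$ with*

$$\eta I\preceq H_t\preceq\bar\eta I\quad\text{for all } t. \tag{7}$$

*Then, from any $X_0\succ0$, every line search terminates and $X_t\to X^*$.*

Appendix 6.1 contains the proof. To discuss rates, fix $0<q\le1$ and write

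$$e_t=\|X_t-X^*\|,\qquad E_t=H_t-\nabla^2g(X_t).$$

Let $G_t$ be the element of least norm in $\partial f(X_t)=\nabla g(X_t)+\partial h(X_t)$, denoted $\operatorname{grad}^Sf(X_t)$ in [8]. Theorem 2 of [8] builds on Theorem 1 and assumes strict complementarity:

$$|\nabla_{ij}g(X^*)|<\lambda\quad\text{whenever } X^*_{ij}=0. \tag{8}$$

It asserts that the accuracy condition

$$\|E_t\|=O(\|G_t\|^q) \tag{9}$$

is equivalent to the rate

$$e_{t+1}=O(e_t^{1+q}). \tag{10}$$

Read literally, both implications fail (Section 5). The implication from (9) to (10) needs $E_t\to0$. This is the intent of the discussion in [8], but it does not follow from (9). The converse holds only for the error along the search direction.

**Theorem 2.** *Assume (7).*

*(a) If $E_t\to0$, then (9) implies (10). Assumption (8) is not needed.*

*(b) If (8), (9) and (10) hold, then $E_t\to0$.*

*(c) If (8) holds and $E_t\to0$, then (10) is equivalent to $\|P_tE_tD_t\|=O(\|D_t\|^{1+q})$.*

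See Appendix 6.2 for the proof. By part (b), part (a) covers every run that satisfies the original hypotheses and has the claimed rate. Part (c) is a criterion of the classical kind in [3, 4].

In BIGQUIC, $H_t$ is formed from $\hat W_t\otimes\hat W_t$, where $\hat W_t$ approximates $X_t^{-1}$ by conjugate gradients. The solver controls the residual $B_t=X_t\hat W_t-I$.

**Theorem 3.** *Let $H_t$ be formed in this way and satisfy (7). If $B_t\to0$ and $\|B_t\|=O(\|G_t\|^q)$, then (10) holds.*

We prove this in Appendix 6.3. It is Theorem 3 of [8] with the missing condition $B_t\to0$ added. A tolerance proportional to $\min\{\|G_t\|^q,\,1/(t+1)\}$ enforces both conditions on $B_t$.

## 5 Counterexamples

In this section we show that the corrections to the rate statements are needed. Take $p=2$, $\lambda=1/2$ and $S=I/2$, so that

$$f(X)=-\log\det X+\operatorname{tr}X+|X_{12}|.$$

Then $X^*=I$ and (8) holds. Both runs below satisfy (7), and they are verified in Appendix 6.4.

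**The rate does not imply the accuracy condition.** Let $X_0=\operatorname{diag}(1/2,1)$ and $\hat W_t=\operatorname{diag}\big(1/(X_t)_{11},\,1+1/(t+1)\big)$. Then $e_{t+1}=e_t^2$ and $E_t\to0$, but (9) fails for every $q$.

**The accuracy condition does not imply the rate.** The least subgradient need not tend to zero along a sequence converging to the minimizer; see, for example, [12, Section S2.2]. The BIGQUIC iteration can produce such a sequence. Let $\beta=1/2$, $\sigma<1/10$ and $\hat W_t=\sqrt{5/18}\,I$. For a small $\varepsilon>0$, start from

$$X_0=\begin{pmatrix}1+\varepsilon&\varepsilon^3\\ \varepsilon^3&1+\varepsilon\end{pmatrix}.$$

Then $\|G_t\|\ge1/2$ for all $t$, while $E_t$ and $B_t$ are bounded. Thus (9) holds, and so does $\|B_t\|=O(\|G_t\|^q)$. However, $e_{t+1}/e_t\to4/5$.

## 6 Appendix

### 6.1 Proof of Theorem 1

**The steps tend to zero.** Lemma 1 gives $h(Y_t)-h(X_t)\le\langle U_t,D_t\rangle$. Since $P_tD_t=D_t$, it follows that

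$$\delta_t\le-\langle D_t,H_tD_t\rangle\le-\eta\|D_t\|^2. \tag{11}$$

Suppose inductively that $X_t$ is in the level set. Put $c=\min\{1,\,2(1-\sigma)\eta/L\}$, and let $0<\alpha\le c$ satisfy $\alpha\|D_t\|\le r$. The convexity of $h$, together with (6) and (11), gives

$$f(X_t+\alpha D_t)-f(X_t)\le\alpha\delta_t+\tfrac L2\alpha^2\|D_t\|^2\le\sigma\alpha\delta_t.$$

So the line search terminates with $\alpha_t\ge\beta\min\{c,\,r/\|D_t\|\}$, where $r/0=\infty$, and

$$f(X_t)-f(X_{t+1})\ge\sigma\eta\beta\min\{c\|D_t\|^2,\ r\|D_t\|\}.$$

Thus $X_{t+1}$ is in the level set. As $f$ is bounded below, $D_t\to0$.

**The step bounds the distance to the optimum.** For large $t$ we have $\|D_t\|\le r$, so $Y_t\in K$. Define

$$V_t=\nabla g(Y_t)+U_t=\nabla g(Y_t)-\nabla g(X_t)-P_tH_tD_t.$$

By Lemma 1 and the monotonicity of $\partial h$, we have $\langle U_t-U^*,Y_t-X^*\rangle\ge0$. With (6) this yields

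$$\mu\|Y_t-X^*\|^2\le\langle\nabla g(Y_t)-\nabla g(X^*),\,Y_t-X^*\rangle\le\langle V_t,\,Y_t-X^*\rangle. \tag{12}$$

Hence $\mu\|Y_t-X^*\|\le\|V_t\|\le(L+\bar\eta)\|D_t\|\to0$, and $X_t=Y_t-D_t\to X^*$. □

### 6.2 Proof of Theorem 2

Throughout, $t$ is sufficiently large. We begin with a sign identification argument of the kind used in [5]. By Appendix 6.1, $X_t\to X^*$ and $D_t\to0$, so $U_t\to U^*$. A convergent sequence eventually avoids the value $\lambda$ unless that is its limit, and likewise for $-\lambda$. Lemma 1 therefore gives

$$(Y_t)_{ij}\ne0\quad\Longrightarrow\quad U^*_{ij}=(U_t)_{ij}=\lambda\operatorname{sign}((Y_t)_{ij}). \tag{13}$$

In particular, $U^*\in\partial h(Y_t)$. If (8) holds, then (13) and $Y_t\to X^*$ show that $Y_t$ and $X^*$ have the same support. Also, by the definition of $G_t$,

$$U^*\in\partial h(X_t)\quad\Longrightarrow\quad\|G_t\|\le\|\nabla g(X_t)-\nabla g(X^*)\|\le Le_t. \tag{14}$$

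**Part (a).** Since $E_t\to0$ and $\sigma<1/2$, Taylor's formula and (11) give

$$f(Y_t)-f(X_t)=\delta_t+\tfrac12\langle D_t,H_tD_t\rangle+o(\|D_t\|^2)\le\tfrac12\delta_t+o(|\delta_t|)\le\sigma\delta_t.$$

So the unit step is accepted, and $X_{t+1}=Y_t$.

Because $X_t\to X^*$, every entry that vanishes in $X_t$ also vanishes in $X^*$. Thus $Y_t-X^*$ is zero on the fixed set, and we may replace $V_t$ by $P_tV_t$ in (12). Expanding $\nabla g(Y_t)$ about $X_t$, we obtain

$$\mu e_{t+1}\le\|P_tV_t\|,\qquad P_tV_t=-P_tE_tD_t+O(\|D_t\|^2). \tag{15}$$

It follows that $\big|e_t-\|D_t\|\big|\le e_{t+1}=o(\|D_t\|)$, so

$$\tfrac12\|D_t\|\le e_t\le2\|D_t\|. \tag{16}$$

Therefore $e_{t+1}=O(\|E_t\|e_t+e_t^2)$. Up to this point we have not used (9).

Finally, $X_t=Y_{t-1}$, so (14) applies. Then (9) gives $\|E_t\|=O(e_t^q)$, which proves (10).

**Part (b).** Suppose that $X^*_{ij}=0$. By (8), $(Y_t)_{ij}=0$, so $(X_{t+1})_{ij}=(1-\alpha_t)(X_t)_{ij}$. The factor $1-\alpha_t$ is either zero or at least $1-\beta$. By (10), the entry decays faster than every geometric sequence, so it is eventually zero.

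Hence $X_t$ has the same sign pattern as $X^*$, and $U^*\in\partial h(X_t)$. Now (14) gives $G_t\to0$, and (9) gives $E_t\to0$.

**Part (c).** Since $E_t\to0$, unit steps are accepted and (15) and (16) hold. They show that the stated condition implies (10).

Conversely, by (8), both $X_t=Y_{t-1}$ and $Y_t$ have the support of $X^*$, and $|\nabla_{ij}g(X_t)|<\lambda$ outside it. The free set is therefore exactly this support, and (13) gives $P_tU_t=P_tU^*$. Consequently,

$$\|P_tV_t\|=\|P_t(\nabla g(Y_t)-\nabla g(X^*))\|\le Le_{t+1}.$$

If (10) holds, then (15) and (16) give $\|P_tE_tD_t\|\le Le_{t+1}+O(\|D_t\|^2)=O(\|D_t\|^{1+q})$. □

### 6.3 Proof of Theorem 3

Put $W_t=X_t^{-1}$, which has spectral norm at most $1/r$. Since $\hat W_t=W_t(I+B_t)$,

$$\hat W_t\otimes\hat W_t-W_t\otimes W_t=(W_t\otimes W_t)(B_t\otimes I+I\otimes B_t+B_t\otimes B_t).$$

Taking the self-adjoint part and restricting the quadratic form to symmetric matrices do not increase the operator norm. Hence $\|E_t\|\le r^{-2}(2\|B_t\|+\|B_t\|^2)$. So $E_t\to0$ and (9) holds, and Theorem 2(a) applies. □

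### 6.4 Verification of the counterexamples

**First example.** Suppose that $X_t=\operatorname{diag}(1-u,1)$ with $0<u\le1/2$. Then $I\preceq H_t\preceq4I$, and the off-diagonal entries are fixed. Solving (3) gives $D_t=\operatorname{diag}(u-u^2,0)$ and $\delta_t=-u^2$. The unit step is accepted, because

$$f(Y_t)-f(X_t)=u-u^2-\log(1+u)\le-u^2/2.$$

Thus $X_{t+1}=\operatorname{diag}(1-u^2,1)$, and $e_t=2^{-2^t}$. We have $\|G_t\|=e_t/(1-e_t)$, whereas the $(2,2)$ entry shows that $\|E_t\|\ge1/(t+1)$. So (9) fails, although $\hat W_t-X_t^{-1}\to0$.

**Second example.** Here $H_t=\frac5{18}I$. Suppose that $X_t$ has diagonal entries $1+u$ and off-diagonal entries $v$, where

$$0<v\le|u|^3,\qquad|u|\le\varepsilon. \tag{17}$$

All entries are free. With absolute implied constants,

$$\nabla_{ii}g(X_t)+\lambda=u+O(u^2),\qquad \nabla_{12}g(X_t)=v/\det X_t>0.$$

Problem (3) separates by entries. For small $\varepsilon$, soft-thresholding gives $(D_t)_{12}=-v$ and $(D_t)_{11}=(D_t)_{22}=-\frac{18}5u+O(u^2)$. Hence, for $0\le\alpha\le1$,

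$$\delta_t=-\tfrac{36}5u^2+O(|u|^3),\qquad f(X_t+\alpha D_t)=2+\big(1-\tfrac{18}5\alpha\big)^2u^2+O(|u|^3).$$

The step $\alpha=1$ increases $f$ and is rejected. The step $\alpha=1/2$ decreases $f$ by $\frac9{25}u^2+O(|u|^3)$, while (4) requires a decrease of $\frac{18}5\sigma u^2+O(|u|^3)$. Since $\sigma<1/10$, it is accepted when $\varepsilon$ is small.

The new parameters are $u'=-\frac45u+O(u^2)$ and $v'=v/2$. As $(4/5)^3>1/2$, they again satisfy (17) when $\varepsilon$ is small. By induction, (17) holds for every $t$. It follows that $e_{t+1}/e_t\to4/5$, while $(G_t)_{12}=\nabla_{12}g(X_t)+\lambda>1/2$ throughout. □
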